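# FINITENESS OF REGULAR OPTIMAL IMPULSIVE CONTROLS FOR BROWNIAN GAINS AND CONES OF FINITE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a nonlinear impulsive control problem whose gain matrix is a Lipschitz function plus an arbitrarily small multiple of a Brownian path, known in advance. If the control cone is of finite type, for instance semialgebraic, then almost surely every regular minimizer consists of finitely many impulses and satisfies strict complementarity. Regularity is a rank condition, satisfied in particular when the initial state is fixed, the final state is free and the terminal cost has nonzero gradient. For an arbitrary cone and without normality, almost surely every extremal with independent endpoint gradients has a measure with zero-dimensional support and, unless this measure vanishes, a unique normalized multiplier. The exceptional null set is independent of the dynamics in the second result. We show that it cannot be so in the first.

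**Keywords:** Optimal impulsive control, number of impulses, uniqueness of multipliers, Brownian motion

## 1. INTRODUCTION

This article concerns the structure of the solutions to the problem

$$
\begin{aligned}
(P)\quad &\text{Minimize } e^0(x_0,x_1)\\
&\text{subject to } dx(t)=f(t,x(t),u(t))\,dt+G(t)\,d\mu(t),\quad t\in[0,1],\\
&\qquad e^1(x_0,x_1)\le 0,\qquad e^2(x_0,x_1)=0,\qquad \mu\in\mathcal M .
\end{aligned}
$$

Here, $x_0,x_1\in R^n$ are the endpoints of the trajectory, $u\in L_\infty^m$, and $\mathcal M$ is the set of finite Borel measures with values in a closed, convex, pointed cone $M\subset R^q$, $M\ne\{0\}$. We work under the hypotheses of (Arutyunov and Pereira, 2005):

- The maps $e^i$ are of class $C^2$.
- The map $f$ is measurable in $t$ and $C^2$ in $(x,u)$, and it is bounded on bounded sets together with these derivatives.
- The gain $G:[0,1]\to R^{n\times q}$ is continuous.

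The second-order conditions of that article, and of (Arutyunov *et al.*, 2003), have to allow for an arbitrary optimal measure and for many multipliers. Since nothing beyond continuity is required of $G$, it is natural to ask how much of this complexity remains for a *typical continuous gain*. We interpret "typical" by means of Wiener measure and put

$$G=G_0+\varepsilon B, \tag{1}$$

where $G_0$ is Lipschitz, $\varepsilon>0$ is arbitrary, and the entries of $B$ are independent standard Brownian motions. The whole path is part of the data, so each problem is deterministic.

We prove that, for cones of finite type, regular minimizers almost surely have no singular arcs, no Cantor part and no accumulation of impulses. No convexity, analyticity or Legendre-type condition is imposed on the dynamics or the cost.

For linear systems, the existence of an optimal control with finitely many impulses goes back to (Neustadt, 1964). It fails for nonlinear systems (see the example in section 3). In optimization over measures, finiteness of the contact set of the dual variable is a common structural hypothesis, and (Wachsmuth and Walter, 2024) relate it to second-order conditions. For conventional controls, generic smooth data give uniqueness of abnormal multipliers (Chitour *et al.*, 2008), but do not exclude chattering extremals (Kupka, 1990). Genericity of 2-normality was studied in (Arutyunov, 1998).

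The closest results known to us are probabilistic. The convex minorant of a Brownian motion plus a parabola has locally finitely many vertices (Groeneboom, 1989), which corresponds to a scalar linear-quadratic problem. The contact set of a scalar Brownian path with its Lipschitz minorant is discrete (Abramson and Evans, 2014). The convex hull of Brownian motion is smooth in every dimension (Alexander and Eldan, 2019). All of these are properties of the path alone.

In $(P)$, the direction in which the path is observed is given by the adjoint variable, which depends on the entire path. Theorem 3 shows that exceptional directions exist, so that no property of the path alone can give finiteness. Our proof uses optimality to show that the direction can be predicted from the values of $B$ on a grid. Two nearby impulses then force a near tie between the maxima of two independent Brownian bridges, which is improbable.

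Section 2 contains the definitions and section 3 the results. Section 4 treats the Brownian path, section 5 the dependence of minimizers on the gain, and section 6 completes the proofs.

## 2. PRELIMINARY DEFINITIONS

We identify $R^{n\times q}$ with the Euclidean space $R^D$, $D=nq$. The symbol $\|\cdot\|$ denotes the uniform norm of a function or the total variation norm of a measure.

The trajectory of a process $z=(x_0,u,\mu)$ solves

$$x(t)=x_0+\int_0^t f(s,x(s),u(s))\,ds+\int_{[0,t]}G\,d\mu ,$$

and $x_1=x(1)$. The process is *admissible* if its trajectory exists on $[0,1]$ and all constraints hold. By a *minimizer* we mean a local minimizer with respect to the separable norm

$$\|z\|_w=|x_0|+\int_0^1\big(|u(t)|+|\mu([0,t])|\big)\,dt+|\mu([0,1])| .$$

This includes all global minimizers. It is more demanding than local minimality in (Arutyunov and Pereira, 2005), where measures are compared in total variation.

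Let $l^\lambda=\lambda^0e^0+\langle\lambda^1,e^1\rangle+\langle\lambda^2,e^2\rangle$. A vector $\lambda\ne0$ with $\lambda^0\ge0$, $\lambda^1\ge0$ and $\langle\lambda^1,e^1(x_0,x_1)\rangle=0$ is a *multiplier* of an admissible process if there is a function $\psi$ such that, with $Q=G^T\psi$,

$$\dot\psi=-f_x^T\psi,\qquad \psi(0)=l^\lambda_{x_0},\qquad \psi(1)=-l^\lambda_{x_1},\qquad f_u^T\psi=0\ \text{ a.e.}, \tag{2}$$

$$\langle Q(t),v\rangle\le0\quad\forall (t,v)\in[0,1]\times M,\qquad \Big\langle Q,\frac{d\mu}{d|\mu|}\Big\rangle=0\quad|\mu|\text{-a.e.} \tag{3}$$

An admissible process with a multiplier is an *extremal*. Local minimizers, in either sense, are extremals (Arutyunov and Pereira, 2005, Theorem 1).

If $\eta$ is an $R^n$-valued measure and

$$d(\delta x)=(f_x\delta x+f_u\delta u)\,dt+d\eta , \tag{4}$$

then (2) and integration by parts give

$$(l^\lambda)'(\delta x_0,\delta x_1)=-\int\langle\psi,d\eta\rangle . \tag{5}$$

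Let $e$, with values in $R^k$, consist of $e^2$ and the active components of $e^1$. We use the following condition, which does not involve the dynamics.

**(E)** The gradients of $e^0$ and of the components of $e$ at $(x_0,x_1)$ are linearly independent.

Under (E), the function $\psi$ determines $\lambda$, is Lipschitz, and vanishes nowhere.

A process is *regular* if (E) holds and the map $(\delta x_0,\delta u,\varphi)\mapsto e'(\delta x_0,\delta x_1)$ is onto $R^k$. Here $\varphi$ is a bounded scalar Borel function, and $\delta x$ solves (4) with $d\eta=\varphi\,G\,d\mu$. If the only endpoint constraint fixes $x_0$, and $e^0_{x_1}\ne0$, the process is regular.

By (3) and (5), $(l^\lambda)'$ vanishes on the variations just described. Hence a regular extremal has $\lambda^0>0$ and exactly one multiplier with $\lambda^0=1$.

Put $K=\{v\in M:|v|=1\}$. We say that $M$ is of *finite type* if, whenever $\max_K\langle y,\cdot\rangle=0$ is attained at a single point $v$, there are $C,\beta>0$ such that

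$$|v'-v|\le C|\langle y,v'\rangle|^{\beta}\qquad\forall v'\in K. \tag{6}$$

By the Łojasiewicz inequality, all semialgebraic cones are of finite type. They include the polyhedral, Lorentz and semidefinite cones.

A *contact* is a pair $(\tau,v)\in[0,1]\times K$ with $\langle Q(\tau),v\rangle=0$. The set $Z$ of contact times is compact and contains $\operatorname{supp}\mu$.

An *$L$-peak* of $B$ is a pair $(\tau,\xi)$, with $\xi\in R^D$ and $|\xi|=1$, such that

$$\langle\xi,B(t)-B(\tau)\rangle\le L|t-\tau|\qquad\forall t\in[0,1].$$

A *peak* is an $L$-peak for some $L$. Let $\psi$ be any nowhere vanishing Lipschitz function satisfying the inequality in (3). At a contact,

$$\langle\psi(\tau),(G(t)-G(\tau))v\rangle\le\langle\psi(\tau)-\psi(t),G(t)v\rangle\le C|t-\tau| .$$

Consequently, there is one $L$ such that every contact $(\tau,v)$ gives an $L$-peak $(\tau,\xi)$, where

$$\xi=\psi(\tau)v^T/|\psi(\tau)| . \tag{7}$$

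## 3. THE MAIN RESULTS

Throughout, $G_0$ and $\varepsilon>0$ are fixed and $G$ is given by (1).

**Theorem 1.** Fix $f$, $e^0,e^1,e^2$ and a cone $M$ of finite type. For almost every $B$, the measure of every regular minimizer of $(P)$ has the form

$$\mu=\sum_{j=1}^p v_j\,\delta_{\tau_j},\qquad 0\le p<\infty,\quad \tau_j\in(0,1),\quad v_j\in M\setminus\{0\}.$$

Moreover, strict complementarity holds: the only contacts are the pairs $(\tau_j,v_j/|v_j|)$.

The next result requires neither optimality nor normality.

**Theorem 2.** For almost every $B$, the following holds simultaneously for all $f$, $e^0,e^1,e^2$ and $M$, and for all extremals satisfying (E). The support of $\mu$ is a compact subset of $(0,1)$ of upper box dimension zero. If $\mu\ne0$, the multiplier is unique up to a positive factor.

In Theorem 1, by contrast, the quantifiers cannot be exchanged.

**Theorem 3.** Let $n\ge3$, $q=1$, $M=[0,\infty)$ and $G_0(0)\ne0$. For almost every $B$, there are a continuous $f(t,x)$, quadratic in $x$, and a linear cost, both depending on $B$, with the following property. The problem with $x_0=0$ and free $x_1$ has a unique global minimizer, this minimizer is regular, and its measure is nonzero and has no atoms.

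**Example.** Let $x=(y,w)$, $f=(-1,y^2)$, $G_0=(1,0)^T$, $M=[0,\infty)$ and $x_0=0$, and minimize $y(1)^2+w(1)$. Without the perturbation, the only global minimizer is Lebesgue measure.

If $\varepsilon\|B\|\le1/2$, the cost is coercive and weak-$*$ continuous on bounded sets. A global minimizer therefore exists, and Theorem 1 applies to it. Comparison with Lebesgue measure shows that $\int y^2dt\to0$ as $\varepsilon\to0$. With $p$ impulses, $y$ has slope $-1$ on $p+1$ intervals, so that $\int y^2dt\ge1/(12(p+1)^2)$. Thus $p$ admits no bound in terms of the dimensions.

**Remark 1.** Let $\Omega_\lambda$ be the second variation of $l^\lambda$ at a local minimizer. For each critical variation $\delta z$ and each convex subset $\mathcal T$ of the outer second-order tangent set $O^2_{\mathcal M}(\mu,\delta\mu)$, the conditions of (Arutyunov and Pereira, 2005; 2006) provide a multiplier such that

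$$\Omega_\lambda(\delta z)\ge\sup_{\vartheta\in\mathcal T}\int\langle Q,d\vartheta\rangle .$$

In the situation of Theorem 2 with $\mu\ne0$, one multiplier serves for all $\delta z$ and $\mathcal T$. Taking singletons, we may therefore replace $\mathcal T$ by the whole tangent set.

In the situation of Theorem 1, the critical $\delta\mu$ also lie in a finite-dimensional space. Indeed, tangency to $\mathcal M$ implies that $\langle Q,d(\delta\mu)\rangle$ is a nonpositive measure and that $\delta\mu$ is $M$-valued off $Z$. Criticality and (5) give $\int\langle Q,d(\delta\mu)\rangle\ge0$. Hence $\delta\mu$ is carried by $\tau_1,\dots,\tau_p$.

**Remark 2.** We do not know whether regularity or the finite type condition can be removed from Theorem 1.

## 4. AN ISOLATION PRINCIPLE

This section involves only the path $B$. Standard facts on Brownian motion can be found in (Mörters and Peres, 2010).

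Let $\omega(s)=\sqrt{s(1+\log(1/s))}$. Denote by $\mathcal B_N$ the set of paths with $B(0)=0$ and $|B(t)-B(s)|\le N\omega(|t-s|)$. By Lévy's modulus of continuity, almost every path lies in some $\mathcal B_N$.

The mesh $r$ runs through the numbers $2^{-j}$. The nodes are $t_i=ir$, the cells are $I_i=[t_i,t_{i+1}]$, and $B^r$ is the polygonal interpolation of $B$ at the nodes. Constants $C$ do not depend on $r$ or $i$.

Given $N$ and $\alpha\in(0,1/4)$, we say that a unit vector $\xi$ *exposes* $t_i$ if

$$\langle\xi,B(t_j)-B(t_i)\rangle\le N|t_j-t_i|+r^{1/2-\alpha}\qquad\forall j .$$

This depends only on $B^r$. If $r$ is small, $B\in\mathcal B_N$ and $(\tau,\xi)$ is an $N$-peak with $\tau\in I_i$, then $\xi$ exposes $t_i$.

**Lemma 1.** For each $\theta\in[0,\pi)$ there is $\kappa=\kappa(\theta)$, with $\kappa(0)=1$ and $\kappa>1$ otherwise, such that for $t_i\in[1/N,1-1/N]$,

$$\mathbb P\{B\in\mathcal B_N,\ t_i\text{ is exposed by two unit vectors at angle }\theta\}\le Cr^{\kappa(1-3\alpha)-2D\alpha}.$$

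*Proof.* Fix unit vectors $\zeta_1,\zeta_2$ at angle $\theta$, and let $W$ be a standard Brownian motion in $R^D$. For $a>0$,

$$\mathbb P\{\langle\zeta_l,W(s)\rangle\le a\ \text{ for }s\le1/N,\ l=1,2\}\le Ca^\kappa . \tag{8}$$

For $\theta=0$, this follows from the reflection principle. For $\theta>0$, the event confines a planar Brownian motion to a wedge of opening $\pi-\theta$. The exit time from such a wedge has finite moments of all orders below $\pi/(2(\pi-\theta))$ (Spitzer, 1958). Scaling and Markov's inequality then give (8) for any $\kappa\in(1,\pi/(\pi-\theta))$.

The set of pairs at angle $\theta$ has an $r^\alpha$-net with at most $Cr^{-2D\alpha}$ elements. Suppose that the event in the lemma occurs, and let $(\zeta_1,\zeta_2)$ be an element of the net within $r^\alpha$ of the exposing pair. The processes $W_\pm(s)=B(t_i\pm s)-B(t_i)$ satisfy

$$\langle\zeta_l,W_\pm(s)\rangle\le Ns+r^{1/2-\alpha}+N\omega(r)+Nr^\alpha\omega(s),\qquad s\le1/N .$$

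Put $c_r=Nr^{\alpha-1/2}\omega(r)$. The last term is at most $c_r\sqrt{s+r}$. For small $r$, the whole right side is therefore at most $a+g(s)$, where

$$a=2r^{1/2-\alpha},\qquad g(s)=Ns+c_r(\sqrt{s+r}-\sqrt r).$$

The energy $\int_0^1\dot g^2ds\le2N^2+c_r^2\log(1+1/r)$ is bounded uniformly in $r$.

For a fixed pair of the net, we remove $g$ by the shift $g(s)(\zeta_1+\zeta_2)/(1+\cos\theta)$. The Cameron–Martin formula, Hölder's inequality and (8) bound the probability for each sign by $Ca^{\kappa(1-\alpha)}$. Since $W_+$ and $W_-$ are independent, each pair contributes at most $Cr^{\kappa(1-3\alpha)}$. It remains to sum over the net. ∎

Let $X_r$ be the number of nodes in $[1/N,1-1/N]$ exposed by some unit vector. The case $\theta=0$ gives

$$\mathbb E\big[X_r\,1_{\mathcal B_N}\big]\le Cr^{-(2D+3)\alpha}. \tag{9}$$

For $0$-peaks, part (b) of the next lemma is the theorem of (Alexander and Eldan, 2019).

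**Lemma 2.** Almost surely:

(a) no rational time, in particular neither $0$ nor $1$, is the time of a peak;

(b) two peaks with the same time have the same direction.

*Proof.* (a) Fix $\tau$, and let $W(s)=B(\tau\pm s)-B(\tau)$, with a sign for which this is defined near $s=0$. The probability that the convex hull of $W([0,s])$ contains the ball of radius $\sqrt s$ about the origin is positive and independent of $s$. By Blumenthal's zero-one law, this happens almost surely along a sequence $s\to0$. An $L$-peak at $\tau$ would give $\sqrt s\le Ls$ along that sequence.

(b) It suffices to consider $B\in\mathcal B_N$ and $N$-peaks with $\tau\in[2/N,1-2/N]$.

Suppose first that the directions are distinct and not opposite. Their normalized positive combinations are peak directions, after enlarging $N$. We may thus assume that the angle is a rational number $\theta\in(0,\pi)$. Choose $\alpha$ so that the exponent in Lemma 1 exceeds $1$. Summing over the nodes and letting $r\to0$ shows that this case has probability zero.

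If the directions are $\pm\xi$, then $|\langle\xi,B(t)-B(\tau)\rangle|\le N|t-\tau|$. We adapt the Dvoretzky–Erdős–Kakutani proof of nowhere differentiability. For some $\zeta$ in a $\sqrt r$-net of the sphere, the increments of $\langle\zeta,B\rangle$ over $D+3$ consecutive cells are all at most $C\sqrt r\,\omega(r)$ in modulus. The probability of this is at most $Cr^{-1-D/2}\omega(r)^{D+3}$, which tends to zero. ∎

A *predictor* is a family of unit vectors $\zeta_i^r\in R^D$, each a Borel function of $B^r$. A peak $(\tau,\xi)$ is *predicted* if $|\xi-\zeta^r_{\lfloor\tau/r\rfloor}|=O(r^\gamma)$ as $r\to0$, for some $\gamma>0$.

The next lemma uses independent noise to break ties, in the spirit of the isolation lemma of (Mulmuley *et al.*, 1987).

**Lemma 3 (Isolation principle).** Fix a predictor. Almost surely, there are no $L,\gamma>0$, predicted $L$-peak $(\tau,\xi)$ and $L$-peaks $(\tau_l,\xi_l)$ such that

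$$\tau\ne\tau_l\to\tau,\qquad|\xi_l-\xi|=O(|\tau_l-\tau|^\gamma).$$

*Proof.* By Lemma 2(a) and a countable union, we may fix $N$ and assume that $L=N$, $B\in\mathcal B_N$ and $\tau\in[2/N,1-2/N]$. We may also fix one exponent $\gamma\le1/2$ for both estimates. Choose $\alpha$ with $(2D+3)\alpha\le\gamma/8$.

Call $(i,j)$ a *tie* if $t_i\in[1/N,1-1/N]$ is exposed, $1\le|i-j|\le4$, and

$$\Big|\max_{I_i}\langle\zeta_i^r,B\rangle-\max_{I_j}\langle\zeta_i^r,B\rangle\Big|\le r^{(1+\gamma)/2}. \tag{10}$$

Given $B^r$, these are the maxima of two independent Brownian bridges. Consider a bridge of duration $r$ whose end values differ by $b\ge0$. Its maximum exceeds the larger end value by more than $y$ with probability $\exp(-2y(y+b)/r)$. The density of the maximum is therefore at most $2r^{-1/2}+2b/r$.

Consider the $B^r$-measurable event that $X_r\le r^{-\gamma/4}$ and all cell increments have norm at most $N\omega(r)$. On this event, the conditional probability that a tie exists is at most

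$$Cr^{-\gamma/4}\,r^{(1+\gamma)/2}\,\omega(r)/r\le Cr^{\gamma/8}.$$

By (9), we also have $\mathbb P\{B\in\mathcal B_N,\ X_r>r^{-\gamma/4}\}\le Cr^{\gamma/8}$. By the Borel–Cantelli lemma, almost every $B\in\mathcal B_N$ has no ties for small $r$.

Suppose that peaks as in the statement exist. For large $l$, choose $r$ with $2r\le|\tau_l-\tau|<4r$, and put $i=\lfloor\tau/r\rfloor$, $j=\lfloor\tau_l/r\rfloor$. Then $t_i$ is exposed, and both $\xi$ and $\xi_l$ are within $O(r^\gamma)$ of $\zeta_i^r$. For $t\in I_i\cup I_j$ and $t'\in\{\tau,\tau_l\}$, it follows that

$$\langle\zeta_i^r,B(t)-B(t')\rangle\le5Nr+O(r^\gamma\omega(5r))\le r^{(1+\gamma)/2}.$$

This implies (10), a contradiction. ∎

## 5. DEPENDENCE OF MINIMIZERS ON THE GAIN

We now fix $f$, the $e^i$ and $M$, together with a countable base of the topology of $\|\cdot\|_w$. For a member $O$ of this base, let $V(B)$ be the infimum of the cost over the processes in $O$ that are admissible for the gain (1). Every minimizer attains $V(B)$ for some $O$ containing it.

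For a regular minimizer, we normalize $\lambda^0=1$ and define a matrix measure $\nu$ by

$$\langle\nu,A\rangle=\varepsilon\int\langle\psi,A\,d\mu\rangle ,\qquad A\in C([0,1];R^{D}).$$

**Lemma 4.** Let $z\in O$ be a regular minimizer attaining $V(B)$. There is $N$ such that

$$V(B+A)\le V(B)-\langle\nu,A\rangle-\varepsilon h\langle\psi(\tau),A(\tau)v\rangle+N\Delta^2 \tag{11}$$

whenever $\|A\|\le1$, $(\tau,v)$ is a contact, $h\ge0$, and

$$\Delta:=h+\int|A|\,d|\mu|\le1/N .$$

For $h=0$, no contact is needed.

*Proof.* Choose variations $(\delta x_0^j,\delta u^j,\varphi_j)$, $j=1,\dots,k$, whose images in the definition of regularity form a basis of $R^k$. For small $a\in R^k$, consider the process

$$\Big(x_0+\sum a_j\delta x_0^j,\quad u+\sum a_j\delta u^j,\quad \big(1+\sum a_j\varphi_j\big)\mu+hv\delta_\tau\Big).$$

Its measure belongs to $\mathcal M$. For the gain $G+\varepsilon A$, the impulsive term in its equation is

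$$\big(1+\sum a_j\varphi_j\big)G\,d\mu+d\eta_0+\sum a_j\,d\eta_j,$$

where

$$d\eta_0=\varepsilon A\,d\mu+h(G+\varepsilon A)v\,d\delta_\tau,\qquad d\eta_j=\varepsilon\varphi_jA\,d\mu .$$

All these measures $\eta_j$, $0\le j\le k$, have norm $O(\Delta)$.

Regard $a,\eta_0,\dots,\eta_k$ as independent parameters. Subtracting the primitive of the impulsive term from the state gives an ordinary differential equation. Since the second derivatives of $f$ are locally bounded, the endpoints are differentiable functions of the parameters near zero, with Lipschitz derivative.

The derivative of $e$ with respect to $a$ is invertible. The implicit function theorem therefore gives $a=O(\Delta)$ for which $e=0$. For small $\Delta$, the inactive constraints still hold and the process lies in $O$.

The cost of this process equals the value of $l^\lambda$. By (3) and (5), the derivatives of $l^\lambda$ at zero with respect to $a,\eta_1,\dots,\eta_k$ vanish, and the cost is

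$$V(B)-\int\langle\psi,d\eta_0\rangle+O(\Delta^2).$$

Since $\langle\psi(\tau),G(\tau)v\rangle=0$, this proves (11). ∎

Let $\mathcal S=\mathcal S(O,N)$ be the set of pairs $(B,z)$ as in Lemma 4 for which the conclusion holds with the integer $N$, and

$$B\in\mathcal B_N,\qquad\|\mu\|\le N,\qquad1/N\le\varepsilon|\psi(t)|\le N\quad\forall t .$$

For almost every $B$, each regular minimizer occurs in one of these countably many sets. We fix $O$ and $N$ for the rest of this section. We shall pass to closures, so measurability of $\mathcal S$ is not needed.

For $\rho=2^{-i}$, the *tents of scale $\rho$* are the functions

$$\chi(t)=\max\{0,1-|t/\rho-j|\},\qquad j=1,\dots,1/\rho .$$

For a unit matrix $U$, we can write $B=B^\perp+a\chi U$, where $a$ is independent of $B^\perp$ and is centered Gaussian with variance $(\int\dot\chi^2)^{-1}\ge\rho/2$. Summing the suprema of its density over consecutive intervals gives the following fact.

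**(S)** Fix $a_0>0$. Suppose that a Borel set $E$ meets every segment $\{B+a\chi U:0\le a\le a_0\}$ in a set of parameters $a$ of measure at most $\delta$. Then $\mathbb P(E)\le C\delta\rho^{-1/2}$.

The next lemma is a quantitative form of generic strict complementarity. For the qualitative statement in finite dimensions, see (Spingarn and Rockafellar, 1979).

**Lemma 5.** Almost surely, the following holds for all small $\rho$. If $(B,z)\in\mathcal S$, $\tau$ is a contact time of $z$, and $\chi$ is a tent of scale $\rho$ with $\chi(\tau)\ge1/3$, then

$$\int\chi\,d|\mu|\ge\rho^4 .$$

*Proof.* Fix $\chi$ and one of the $2D$ signed coordinate matrices $U$. Let $E$ be the set of those $B$ for which some $(B,z)\in\mathcal S$ has a contact satisfying

$$\chi(\tau)\ge1/3,\qquad\langle\xi,U\rangle\ge D^{-1/2},\qquad\int\chi\,d|\mu|<\rho^4,$$

with $\xi$ given by (7). Every failure of the conclusion places $B$ in one of these sets.

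Suppose that $B$ and $B+a\chi U$, with $0<a\le1/2$, both belong to the closure $\overline E$. Choose $B_1,B_2\in E$ such that $A=B_2-B_1$ satisfies $\|A-a\chi U\|\le\rho^4$. For both corresponding processes, $\int|A|\,d|\mu|\le(N+1)\rho^4$. At the contact of the first process,

$$\varepsilon\langle\psi(\tau),A(\tau)v\rangle\ge ca-N\rho^4,\qquad c=\frac1{3N\sqrt D}.$$

Apply (11) at $B_1$ with $h=ca/(4N)$, and at $B_2$ with the perturbation $-A$ and $h=0$. For small $\rho$, this gives

$$V(B_2)\le V(B_1)-\frac{c^2a^2}{8N}+C\rho^4,\qquad V(B_1)\le V(B_2)+C\rho^4 .$$

Hence $a\le C\rho^2$, and (S) yields $\mathbb P(\overline E)\le C\rho^{3/2}$. The sum over $\chi$ and $U$ is at most $C\rho^{1/2}$, so the Borel–Cantelli lemma applies. ∎

Let $\rho(r)$ be the largest power of $2$ not exceeding $r^{1/40}$. Tents of this scale are polygonal on the grid of mesh $r$. The next proof quantifies the familiar fact that a semiconcave function is differentiable almost everywhere.

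**Lemma 6.** There are Borel functions $Y_\chi(B^r)\in R^D$, indexed by $r$ and by the tents of scale $\rho=\rho(r)$, with the following property. Almost surely, for all small $r$, all such $\chi$ and all $z$ with $(B,z)\in\mathcal S$,

$$\Big|\int\chi\,d\nu-Y_\chi(B^r)\Big|\le\sqrt D\,\rho^5 .$$

*Proof.* Fix $\chi$ and a coordinate matrix $U$. Let $\mathcal F$ be the closure of

$$\{(B^r,\langle\nu,\chi U\rangle):(B,z)\in\mathcal S\}.$$

This is a compact subset of a finite-dimensional space, because $\|\nu\|\le N^2$. For a polygon $\Gamma$, let $y^+(\Gamma)$ and $y^-(\Gamma)$ be the largest and the smallest $y$ with $(\Gamma,y)\in\mathcal F$. Put both equal to zero if there is no such $y$. These are Borel functions. We take $y^+$ as the $U$-coordinate of $Y_\chi$.

Let $a_0=1/(2N^2)$, and suppose that

$$(\Gamma,y_1),\ (\Gamma+a\chi U,y_2)\in\mathcal F,\qquad\sqrt{\omega(r)}\le a\le a_0 .$$

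Paths in $\mathcal B_N$ satisfy $\|B-B^r\|\le N\omega(r)$. We can therefore choose $(B_l,z_l)\in\mathcal S$, $l=1,2$, such that, with $A=B_2-B_1$,

$$\|A-a\chi U\|\le3N\omega(r),\qquad|\langle\nu_l,\chi U\rangle-y_l|\le\omega(r).$$

For small $r$, inequality (11) with $h=0$ applies in both directions. Adding the two inequalities gives $\langle\nu_2-\nu_1,A\rangle\ge-C\|A\|^2$. Thus $a(y_2-y_1)\ge-C(a^2+\omega(r))$, and so

$$y_2\ge y_1-Ca . \tag{12}$$

Call $\Gamma$ *bad* if $y^+(\Gamma)-y^-(\Gamma)\ge\rho^5$. On a segment $\{\Gamma+a\chi U:0\le a\le a_0\}$, take bad points whose parameters $a_1<a_2<\cdots$ are at least $\sqrt{\omega(r)}$ apart. By (12), the quantity $y^-+Ca$ increases by at least $\rho^5$ from each point to the next. It is bounded, so there are at most $C\rho^{-5}$ points. The bad parameters consequently have measure at most $C\rho^{-5}\sqrt{\omega(r)}$.

By (S), the probability that $B^r$ is bad for some $\chi$ and $U$ is at most

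$$C\rho^{-13/2}\sqrt{\omega(r)}\le Cr^{3/40}.$$

The Borel–Cantelli lemma completes the proof. ∎

## 6. PROOFS OF THE MAIN RESULTS

*Proof of Theorem 1.* For each $O$ and $N$, define a predictor by $\zeta_i^r=Y_\chi/|Y_\chi|$, where $\chi$ is a tent of scale $\rho(r)$ whose apex is nearest to $t_i$. If $Y_\chi=0$, use a fixed unit vector. Discard the null sets of Lemmas 2, 3, 5 and 6 for all $O$ and $N$, and the paths outside $\bigcup_N\mathcal B_N$.

Let $z$ be a regular minimizer, and choose $O,N$ with $(B,z)\in\mathcal S(O,N)$. By Lemma 2 and (7), we have $Z\subset(0,1)$, and each $t\in Z$ has a single contact vector $v(t)$. Let $\xi(t)$ be the corresponding peak direction. Then

$$d\mu=v\,d|\mu|,\qquad d\nu=\varepsilon|\psi|\,\xi\,d|\mu| .$$

Fix $\tau\in Z$. For $t\in Z$,

$$|\langle Q(\tau),v(t)\rangle|=|\langle Q(\tau)-Q(t),v(t)\rangle|\le|Q(\tau)-Q(t)| .$$

Since $Q$ is Hölder continuous, (6) with $y=Q(\tau)$ gives $\gamma\in(0,1]$ such that

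$$|\xi(t)-\xi(\tau)|\le C|t-\tau|^\gamma\qquad\forall t\in Z . \tag{13}$$

Let $i=\lfloor\tau/r\rfloor$, and let $\chi$ be the tent used to define $\zeta_i^r$. For small $r$ we have $\chi(\tau)\ge1/3$, so Lemma 5 gives

$$b:=\varepsilon\int\chi|\psi|\,d|\mu|\ge\rho^4/N . \tag{14}$$

By (13), (14) and Lemma 6,

$$Y_\chi=b\,\big(\xi(\tau)+O(\rho^\gamma)\big)+O(\rho^5)=b\,\big(\xi(\tau)+O(\rho^\gamma)\big).$$

Hence $|\zeta_i^r-\xi(\tau)|=O(r^{\gamma/40})$, and the peak $(\tau,\xi(\tau))$ is predicted.

All contacts give $L$-peaks with the same $L$. By (13) and Lemma 3, $\tau$ is therefore isolated in $Z$. As $Z$ is compact, it is finite. Finally, (14) shows that each of its points carries a nonzero atom. ∎

*Proof of Theorem 2.* By (9) and the Borel–Cantelli lemma, almost every $B\in\mathcal B_N$ satisfies $X_r\le r^{-(2D+4)\alpha}$ for small $r$. Take a path $B\in\bigcup_N\mathcal B_N$ for which this holds for all large $N$ and all rational $\alpha\in(0,1/4)$, and for which Lemma 2 holds. These conditions do not involve $f$, the $e^i$ or $M$.

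Consider an extremal satisfying (E). By (7) and Lemma 2(a), its compact contact set consists of $N$-peak times in $[2/N,1-2/N]$, for some $N$. For small $r$, this set is covered by at most $X_r$ cells. Since $\alpha$ is arbitrary, its upper box dimension is zero.

Suppose that $\mu\ne0$, and let $\psi,\psi'$ correspond to two multipliers. By (3), they have a common contact $(\tau,v)$. By Lemma 2(b) and (7), $\psi'(\tau)=c\psi(\tau)$ with $c>0$. The adjoint equation gives $\psi'=c\psi$, and (E) gives $\lambda'=c\lambda$. ∎

*Proof of Theorem 3.* Almost surely, $G$ vanishes nowhere. This follows from $G_0(0)\ne0$, the polarity of points, and the Cameron–Martin theorem. Fix such a path for which Lemma 2 also holds.

Call a function $\psi\in C^1([0,1];R^n)$ *supporting* if it vanishes nowhere and $\langle\psi,G\rangle\le0$. Its contact times are the zeros of $\langle\psi,G\rangle$. They are peak times, and so lie in $(0,1)$.

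*Step 1: a first contact.* Take a smooth $\psi$ so close to $-G$ that $\langle\psi,G\rangle<0$. Since $n\ge3$, there is a vector $w$ which is parallel to no $\psi(t)$ and satisfies $\langle w,G(1/2)\rangle>0$. Let $a$ be the largest number with $\langle\psi+aw,G\rangle\le0$. Then $\psi+aw$ is supporting and has a contact.

*Step 2: splitting a contact.* Suppose that a supporting $\psi$ has exactly one contact time $\tau$ in an open interval $J$. We claim that an arbitrarily $C^1$-small change inside $J$ produces a supporting function with at least two contact times in $J$.

Choose $w$ with $\langle w,G(\tau)\rangle=1$. It is not parallel to $\psi(\tau)$, so we can choose $w'$ such that $\psi(\tau),w,w'$ are linearly independent. Let $J'\subset J$ be a compact neighborhood of $\tau$ on which $\langle w,G\rangle>0$. Let $\phi$ be a smooth function, supported in $J$ and equal to $1$ on $J'$. Put

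$$\psi_a=\psi+\phi\,(aw'-c(a)w),\qquad c(a)=\max_{J'}\frac{\langle\psi+aw',G\rangle}{\langle w,G\rangle}.$$

The function $c$ is continuous and $c(0)=0$. For small $|a|$, the function $\psi_a$ is therefore supporting and has a contact in $J'$.

Suppose that this contact time were unique for all small $|a|$. It would then be continuous in $a$. By Lemma 2(a) it is never rational, so it would be constantly equal to $\tau$. But $\psi_a(\tau)$ is not parallel to $\psi(\tau)$ for $a\ne0$, which contradicts Lemma 2(b). This proves the claim.

*Step 3: a Cantor set of contacts.* Start with $J=(0,1)$, and use Step 2, if necessary, to obtain two contact times. Surround them by intervals of at most half the length of $J$, with disjoint closures in $J$. Repeat the construction in each new interval.

Choose the changes to be summable in $C^1$, with total size less than half the initial value of $\min|\psi|$. The limit $\psi$ is supporting and has a contact in the closure of every interval constructed. Its contact set is closed, and hence contains a Cantor set. Let $\mu^*$ be a probability measure without atoms on that Cantor set.

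*Step 4: the problem.* Put $F=-\psi\dot\psi^T/|\psi|^2$, so that $\dot\psi=-F^T\psi$. Let $x^*$ be the continuous solution of $dx=Fx\,dt+G\,d\mu^*$ with $x_0=0$. Define

$$f(t,x)=F(t)x-|x-x^*(t)|^2\psi(t),\qquad e^0=-\langle\psi(1),x_1\rangle .$$

Every admissible process with $x_0=0$ has cost

$$\int_0^1|\psi|^2|x-x^*|^2\,dt-\int\langle\psi,G\rangle\,d\mu\ \ge\ 0,$$

and $\mu^*$ has cost zero. Equality forces $x=x^*$ almost everywhere and $\operatorname{supp}\mu\subset(0,1)$. Since $G$ vanishes nowhere, it follows that $\mu=\mu^*$. This minimizer is regular because $x_1$ is free and $\psi(1)\ne0$. ∎
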